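# Shift Invariance Limits Adversarial Robustness at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla, Ge, Basri and Jacobs proved that the margin of a shift-invariant classifier is determined by the DC components of the data in two cases: linear classifiers, and a two-layer, bias-free convolutional tangent kernel trained on an antipodal pair. We prove a margin bound for all bias-free ReLU CNNs with circular padding and global average pooling, whatever their depth, width, weights or training data. The controlling quantity is the DC component of the signal's *envelope*, its local amplitude at the scale of the receptive field. Any two images can be perturbed, at a cost proportional to this quantity, so that every such network computes identical pooled features on them. The bound is tight up to a constant. For a white and a black dot, with $d$ pixels and a receptive field of $R\le d/3$ pixels that tiles the image, the best possible robust radius is exactly $\sqrt{R/d}$. Finally, we extend the original kernel theorem to every depth and to networks with biases, where the radius on the dots remains of order $1/\sqrt d$.

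## 1 Introduction

A small, deliberately chosen change to an image can alter the prediction of a neural network (Szegedy et al., 2014). When this happens, it matters whether training or architecture is responsible, since better training cannot repair a limitation of the architecture.

Singla et al. (2021) identified invariance to circular shifts as one cause. Their example has two images with $d$ pixels: a white dot $\mathbf e$ and a black dot $-\mathbf e$ on a zero background. The best classifier withstands all perturbations of $\ell_2$ norm below 1. They showed that an invariant linear classifier sees only the DC component
$$f_{dc}(x)=d^{-1/2}\sum_i x_i,$$
so that its radius is at most $1/\sqrt d$. Their main theorem gives the same conclusion for an infinitely wide, bias-free, two-layer CNN trained in the kernel regime on a pair $x,-x$.

In both cases the classifier is linear. This leaves open whether depth, feature learning, more data or adversarial training could remove the vulnerability. We show that for bias-free networks with a small receptive field, none of them can. On the dots our results are as follows.

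| Classifier | $\ell_2$ radius | Source |
|---|---|---|
| Best invariant linear classifier, and two-layer bias-free tangent kernel | $1/\sqrt d$ | Singla et al. |
| Best bias-free CNN with average pooling and receptive field $R$, at any depth | $\sqrt{R/d}$ | Theorem 2 |
| Tangent kernel of any fixed ReLU CNN with average pooling, with or without biases | $\Theta(1/\sqrt d)$ | Theorem 3 |

In Section 3 we bound the radius for arbitrary images and in every $\ell_p$ norm. The attack depends only on the two images, the norm and the size of the receptive field. We also construct networks that match the bound up to a constant when the two classes are made of dissimilar patches.

In Section 4 we turn to the convolutional neural tangent kernel (CNTK). A deep CNTK need not produce a linear boundary, but we show that on antipodal nonnegative data its margin is still comparable to the DC component. This theorem contains that of Singla et al. as a special case. In Section 5 we examine which architectural assumptions are needed.

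**Our main contribution is a sharp limit on robustness that holds simultaneously for all bias-free CNNs with average pooling and a given receptive field, however they are trained.**

## 2 Related Work

We review explanations of adversarial examples, and then work on invariance and on tangent kernels.

### 2.1 The Origin of Adversarial Examples

Goodfellow et al. (2015) observed that many small changes can add up in a high-dimensional linear model. Adversarial examples provably exist in fully connected networks with random weights (Daniely and Shacham, 2020; Bartlett et al., 2021) and in random CNNs (Daniely, 2025; Daniely and Mehalel, 2026). Vardi et al. (2022), Frei et al. (2023) and Li et al. (2024) show that gradient methods select non-robust two-layer networks on nearly orthogonal points or clusters, although robust networks exist. Their perturbations are signed sums of many training points or cluster centers. Our use of many faint copies of an image is a spatial version of that idea. These results concern random weights or particular training procedures, while our Theorem 1 concerns all weights.

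### 2.2 CNNs, Pooling and Invariance

The closest work is Singla et al. (2021). Chen and Zhu (2023) treat linear equivariant networks for general finite groups, with the orbit average in place of the DC component. Kamath et al. (2021) prove a trade-off between spatial and adversarial robustness in a particular statistical model.

Jacobsen et al. (2019) and K. Li et al. (2019) find different inputs on which a given network has equal or nearly equal outputs or features. Amir et al. (2023) prove that sums of piecewise linear features are not injective on multisets, because local linearity lets one redistribute mass among the elements. We use homogeneity in a similar way. Our collisions must also lie near two prescribed images, be consistent across overlapping patches, and hold for all networks at once.

### 2.3 Neural Tangent Kernel

The NTK was introduced by Jacot et al. (2018) and extended to CNNs by Arora et al. (2019), Z. Li et al. (2019) and Yang (2020). The odd part of a bias-free two-layer ReLU network is linear, which is why it misses the higher odd frequencies (Basri et al., 2019). The kernel theorem of Singla et al. rests on this property. We follow them in studying $K(z,x)-K(z,-x)$, and we control this difference when it is no longer linear.

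## 3 Shift invariance and the nonlinear margin

Signals are defined on the circular grid $\mathbb Z_n^k$, which has $d=n^k$ pixels, and may have any fixed number of channels. Fix $1\le p\le\infty$. We write $\|\cdot\|$ for the $\ell_p$ norm of all entries, and put $\alpha=1-1/p$.

Fix $1\le r\le n$ and let $R=r^k$. The *window* at $i$ is $W_i=i+\{0,\dots,r-1\}^k$. The *patch* $\bar x_i$ lists the values of $x$ in that window.

A **local model** is a classifier of the form
$$F(x)=\varphi(H(x)),\qquad H(x)=\frac1d\sum_i h(\bar x_i),\qquad h(tu)=t\,h(u)\quad\text{for all }t\ge0 .$$
The patch map $h$ may be vector valued and need not be continuous. The head $\varphi$ is an arbitrary function into any set of labels.

This definition covers every network built from bias-free circular convolutions, ReLU or leaky ReLU, skip connections and local max or average pooling, followed by global average pooling, provided the receptive field before global pooling fits in a window. The layers after global pooling are unrestricted. It also covers every predictor obtained from a bias-free CNTK with that receptive field, on any training set. Strides are discussed in Section 5.

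The *robust radius* of $F$ at $x$ is
$$\rho_F(x)=\inf\{\|\delta\|:F(x+\delta)\ne F(x)\}.$$
Let $X_1,X_2$ be finite nonempty sets of nonzero signals. We write $\rho^*(X_1,X_2)$ for the supremum of $\min_{x\in X_1\cup X_2}\rho_F(x)$ over local models that label $X_1$ by $+1$ and $X_2$ by $-1$. It is zero if there is no such model. In the convention of Singla et al., the margin is twice this radius.

The *envelope* of $x$ is the signal $i\mapsto R^{-1/p}\|\bar x_i\|$. Define
$$\Lambda(x)=d^{-\alpha}\sum_i R^{-1/p}\|\bar x_i\| .$$
For $p=2$ the envelope is the local root mean square amplitude, and $\Lambda$ is its DC component. Every pixel lies in $R$ windows, so Hölder's inequality and the bound $\|\bar x_i\|\le\|\bar x_i\|_1$ give
$$\Lambda(x)\le\|x\|,\qquad \Lambda(x)\le (R/d)^{\alpha}\,\|x\|_1 .\tag{1}$$

For the lower bound we measure how much the patches of the two classes differ. Let $\mathcal C_j$ be the set of nonnegative multiples of patches of signals in $X_j$, and set
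$$\gamma=\min_{j\in\{1,2\}}\ \min_{x\in X_j}\ \frac{\sum_i \operatorname{dist}(\bar x_i,\mathcal C_{3-j})}{\sum_i\|\bar x_i\|}\in[0,1].$$
For example, $\gamma=1$ when the signals in $X_1$ are nonnegative and those in $X_2$ are nonpositive.

**Theorem 1.** *Let $C=2\cdot3^k(2\cdot20^k)^\alpha$.*

1. *For any signals $x,x'$ there are signals $z,z'$ with*
$$\max\{\|z-x\|,\ \|z'-x'\|\}\le C\,\big(\Lambda(x)+\Lambda(x')\big)$$
*such that $H(z)=H(z')$ for every local model. Each pixel of $z$ and $z'$ is a pixel of $x$ or $x'$ multiplied by a number in $[0,1]$.*

2. *Let $\lambda=\min_{X_1}\Lambda+\min_{X_2}\Lambda$. Then*
$$\frac{\gamma}{4}\,\lambda\ \le\ \rho^*(X_1,X_2)\ \le\ C\lambda .$$
*The lower bound holds even if the supremum is restricted to finite ReLU CNNs with two bias-free hidden layers, global average pooling and a threshold.*

So for bright against dark signals, the best nonlinear margin obeys the linear formula of Singla et al. up to constants, with each signal replaced by its envelope. The upper bound needs no assumption on the data.

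All proofs are in the supplementary material. To see the idea, suppose first that $x$ and $x'$ are small objects on an empty background. By homogeneity, $N$ separated copies of $x'/N$ have the same pooled features as $x'$. Their total $\ell_2$ norm is only $\|x'\|_2/\sqrt N$. We can therefore cheaply add the features of $x'$ to $x$, and those of $x$ to $x'$. The two resulting images have equal features.

A general image is too large to copy many times. Cutting it up creates new patches along the cuts, and $h$ may be arbitrarily large on them. We use overlapping pieces with signs, chosen so that the new patches cancel exactly. We cannot subtract features from an image, so pieces with a negative sign go to the other side of the equation: $x$ receives its own negative pieces and the positive pieces of $x'$, and conversely. Each piece gets a number of copies proportional to its norm, which is how $\Lambda$ arises.

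By part 1, two inputs with $\Lambda\le\lambda_0$ and different predicted labels cannot both withstand perturbations of norm $2C\lambda_0$. This gives the following.

**Corollary 1.** *Consider a distribution with any number of classes whose inputs satisfy $\Lambda(x)\le\lambda_0$. Under perturbations of norm at most $2C\lambda_0$, no local model is more accurate than the best constant classifier.*

By (1), inputs of bounded $\ell_1$ norm fall to attacks of size $O(\sqrt{R/d})$ in $\ell_2$ and $O(R/d)$ in $\ell_\infty$. Such inputs need not vanish anywhere. For isolated objects we can also remove the constant $C$.

**Theorem 2.**

1. *Suppose $x$ and $x'$ are each supported in a cube of side $\ell$, and $N=\lfloor n/(\ell+r-1)\rfloor^k\ge1$. Then Theorem 1(1) holds with the distance bound $N^{-\alpha}\max\{\|x\|,\|x'\|\}$.*

2. *Let $\mathbf e$ be the single-channel signal equal to $1$ at one pixel and $0$ elsewhere. If $r$ divides $n$, $d/R\ge3$ and $2\le p\le\infty$, then*
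$$\rho^*(\{\mathbf e\},\{-\mathbf e\})=(R/d)^{1-1/p}.$$
*The supremum is attained by a finite bias-free ReLU CNN.*

The gain of $\sqrt R$ over the linear $\ell_2$ radius requires depth. Let $z$ be $\mathbf e$ with its mean removed. Every filter response to $z$ sums to zero, and the ReLU $\sigma$ satisfies $\sigma(t)-\sigma(-t)=t$. Hence $H(z)=H(-z)$ for every bias-free network with a single ReLU layer before pooling, while $\|z-\mathbf e\|_2=1/\sqrt d$.

## 4 Shift invariance and adversarial attacks: deep NTK vs. deep CNTK

Theorem 1 says little when the receptive field covers the image, and it excludes hidden biases. For networks trained in the kernel regime on antipodal data we can remove both restrictions.

In this section signals have one channel. Consider $L$ hidden ReLU layers with arbitrary filter supports $Q_1,\dots,Q_L\subset\mathbb Z_n^k$ and bias variances $\beta_1^2,\dots,\beta_L^2\ge0$, followed by global average pooling. Let $K$ be the CNTK of this network, whose definition is recalled in Section 9.

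Let $s^l_j(x)$ be the average of $x_{j+a_1+\dots+a_l}^2$ over $a_1\in Q_1,\dots,a_l\in Q_l$. For a given set of nonzero training signals put
$$\tau=\max\left(1+\frac{\beta_1^2+\dots+\beta_l^2}{s^l_j(x)}\right)^{1/2},$$
where the maximum is over training signals $x$, layers $1\le l\le L$ and pixels $j$ with $s^l_j(x)>0$. Without biases $\tau=1$. For the dots, $\tau^2\le1+\big(\sum_l\beta_l^2\big)\prod_l|Q_l|$, a bound that does not depend on $d$.

The *max-margin predictor* of a kernel is the function $g$ of least RKHS norm such that $y\,g(x)\ge1$ for every training example $(x,y)$. For one antipodal pair it coincides with the minimum norm interpolant.

**Theorem 3.** *Let $\omega=2\cdot3^L\tau$. If $L=1$ and $\beta_1=0$, take $\omega=1$ instead.*

1. *For the fully connected NTK of any depth, with or without biases, the minimum norm interpolant of $(x,1),(-x,-1)$ satisfies $\operatorname{sign}g(z)=\operatorname{sign}(z^Tx)$ for all $z$.*

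2. *For every training signal $x$ and every $z$ there are weights $w_{ij}=w_{ij}(z,x)\in[1,\omega]$ such that*
$$K(z,x)-K(z,-x)=\frac{2(L+1)}{2^Ld^2}\sum_{i,j}w_{ij}\,z_ix_j .$$

3. *Let $g$ be the max-margin predictor of $K$ on finitely many pairs $(x^{(t)},1),(-x^{(t)},-1)$ with $x^{(t)}\ge0$. Then $F=\operatorname{sign}g$ is odd, and every nonzero $z\ge0$ satisfies $F(z)=1$ and*
$$\omega^{-1}d^{-\alpha}\|z\|_1\ \le\ \rho_F(z)\ \le\ \omega\, d^{-\alpha}\|z\|_1 .$$
*For $p=2$, the radius is thus within a factor $\omega$ of $f_{dc}(z)$.*

When $L=1$ and $\beta_1=0$, the sum in part 2 is $(\mathbf 1^Tz)(\mathbf 1^Tx)$. Parts 1 and 2 then give Theorem 2 of Singla et al.

The reason for part 2 is that negating $x$ changes the correlations in the network but none of the variances. Each layer therefore multiplies the difference between the two evaluations by difference quotients of increasing functions. These factors depend on $z$, but we can bound their combined effect above and below uniformly in $z$. Thus every pixel influences the prediction with comparable weight, and a faint constant offset outweighs a dot.

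**Corollary 2.** *On the dots, the fully connected NTK has $\ell_2$ radius $1$ at every depth. The CNTK of any fixed architecture as above has radius $\Theta(1/\sqrt d)$. Without biases the implied constants depend only on $L$, even if the filters cover the whole image.*

## 5 Realistic architectures and the envelope bound

**Strides.** Suppose the total stride $s$ divides $n$. Regard each cube of side $s$ as one pixel with $s^k$ times as many channels. A strided bias-free network is a local model on this coarser grid, so Theorem 1 applies there.

**Pooling.** Invariance alone does not force a small radius. The invariant classifier $\operatorname{sign}(\max_i z_i+\min_i z_i)$ has $\ell_2$ radius at least $1/\sqrt2$ on the dots. Indeed, for $\|\delta\|_2<1/\sqrt2$ its score at $\mathbf e+\delta$ is at least $1-\sqrt2\|\delta\|_2$. So Theorem 1 fails for global max pooling.

**Biases.** The patch map $h(u)=\sigma(u-\frac12)-\sigma(-u-\frac12)$, with $r=1$, gives radius at least $1/2$ on the dots. So Theorem 1 also fails with unrestricted hidden biases, although Corollary 2 shows that kernel training does not find such a solution. At low contrast the theorem survives.

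**Note 1.** *For every finite ReLU patch map $h$ with biases there is a $t_0>0$, independent of $n$, with the following property. If $\|x\|_\infty,\|x'\|_\infty\le t_0$, then the signals of Theorem 1(1) satisfy $H(z)=H(z')$ for this $h$ too.*

To see this, consider patches near zero. A unit whose preactivation at zero is nonzero keeps its sign and acts affinely. Every other unit acts as a bias-free ReLU on the increment of its input. Hence $h-h(0)$ agrees with a positively homogeneous map on some cube $\|u\|_\infty\le t_0$. All patches of $z$ and $z'$ lie in that cube.

## 6 Conclusion

The DC bound for invariant linear classifiers has a counterpart for all bias-free CNNs with average pooling, in which the signal is replaced by its envelope. The bound is tight up to a constant for classes with dissimilar patches, and on the dots we have found the optimal radius exactly. For tangent kernels, the original $1/\sqrt d$ law persists at every fixed depth and with biases.

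Theorem 1 is informative when the receptive field is small and the energy of the images is spatially concentrated. It does not address zero padding or input-dependent normalization, and we have not tested its relevance to natural images. We do not claim that the constant $C$, or the dependence of $\omega$ on depth, is optimal.

# Supplementary Material

## 7 Proof of Theorem 1 and Lemma 1

For a set $P$ of pixels, let $y_P$ equal $y$ on $P$ and zero elsewhere. Every pooled map $H$ is shift invariant and positively homogeneous. Since $h(0)=0$, we also have
$$H\Big(\sum_j v_j\Big)=\sum_jH(v_j)\quad\text{if no window meets the supports of two different }v_j .\tag{2}$$

We will use the estimate behind Stechkin's inequality. If the $v_j$ have disjoint supports and $t>0$, then
$$\sum_j\|v_j\|\le A\ \text{ and }\ \max_j\|v_j\|\le A/t\quad\Longrightarrow\quad\Big\|\sum_jv_j\Big\|\le A\,t^{-\alpha}.\tag{3}$$
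For finite $p$ this follows from $\sum_j\|v_j\|^p\le(A/t)^{p-1}A$. For $p=\infty$ it is immediate.

**Proof of part 1.** Suppose first that $n<5r$. Since $x=R^{-1}\sum_ix_{W_i}$,
$$\|x\|\le R^{-1}\sum_i\|\bar x_i\|=(d/R)^\alpha\Lambda(x)\le5^{k\alpha}\Lambda(x).$$
The same holds for $x'$, so we may take $z=z'=0$. From now on assume $n\ge5r$.

*Cells and pieces.* Divide $\mathbb Z_n$ into $m=\lfloor n/r\rfloor$ consecutive arcs. All have length $r$, except for one whose length lies in $[r,2r)$. A *cell* is a product of $k$ arcs.

A *factor* is either one arc, with sign $-1$, or the union of two cyclically adjacent arcs, with sign $+1$. A *piece* $P$ is a product of $k$ factors, and its sign $\varepsilon(P)$ is the product of their signs. Every side of a piece is shorter than $3r$.

An arc lies in two positive factors and one negative factor. Hence a cell lies in $(3^k+1)/2$ positive pieces and $(3^k-1)/2$ negative pieces. Lemma 1 below states that every signal $y$ satisfies
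$$H(y)=\sum_P\varepsilon(P)\,H(y_P).\tag{4}$$

Let $S=\sum_B\|x_B\|$ and $S'=\sum_B\|x'_B\|$, where $B$ ranges over cells. We have $x_B=R^{-1}\sum_ix_{B\cap W_i}$, and a window meets at most $2^k$ cells. The triangle inequality and Hölder's inequality give
$$S\le\frac1R\sum_i\sum_B\|x_{B\cap W_i}\|\le\frac{2^{k\alpha}}R\sum_i\|\bar x_i\|=\Big(\frac{2^kd}{R}\Big)^\alpha\Lambda(x).\tag{5}$$
The same bound relates $S'$ to $\Lambda(x')$.

*Slots.* Choose $\lfloor m/5\rfloor$ disjoint groups of five consecutive arcs. A *slot* is a product of $k$ groups, and its *core* is the product of their middle three arcs. Any piece can be shifted into any core. A window that meets a core is contained in the corresponding slot. The number of slots is
$$M=\lfloor n/(5r)\rfloor^k\ge\frac{d}{10^kR}.\tag{6}$$

*Making room.* Let $s=\lfloor M/(2(3^k+1))\rfloor$. Obtain $y$ from $x$ by keeping the $s$ cells of largest norm and setting the others to zero. Obtain $y'$ from $x'$ in the same way. Each discarded cell of $x$ has norm at most $S/(s+1)$, so (3) gives
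$$\|x-y\|\le S\,(s+1)^{-\alpha}\le(3^k+1)\,(2/M)^\alpha S .\tag{7}$$

*Adding copies.* Form a list of the nonzero signals $y_P$ with $\varepsilon(P)=-1$ and the nonzero signals $y'_P$ with $\varepsilon(P)=+1$. By the count of pieces containing a cell, the list has at most $3^ks$ members. By the same count and the triangle inequality, the sum $A$ of their norms satisfies
$$A\le\tfrac12(3^k+1)(S+S').$$

Replace each member $v$ by $n_v=\lceil M\|v\|/(2A)\rceil$ copies of $v/n_v$. If the list is empty there are no copies. The total number of copies is at most
$$M/2+3^ks\le M-s .$$
At most $s$ slots meet the support of $y$. We can therefore shift the copies into the cores of distinct slots on which $y$ vanishes. Let $z$ be the sum of $y$ and these shifted copies. Its pixels have the form claimed in the theorem.

Each copy has norm at most $2A/M$, and the norms of the copies sum to $A$. So (3) gives $\|z-y\|\le(2/M)^\alpha A$. Combining this with (7), and then using (5), (6) and $\frac32(3^k+1)\le2\cdot3^k$, we obtain
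$$\|z-x\|\le\tfrac32(3^k+1)\,(2/M)^\alpha(S+S')\le C\,\big(\Lambda(x)+\Lambda(x')\big).$$

*Equality of features.* By (2), shift invariance and homogeneity,
$$H(z)=H(y)+\sum_{\varepsilon(P)=-1}H(y_P)+\sum_{\varepsilon(P)=+1}H(y'_P).$$
Substituting (4) gives
$$H(z)=\sum_{\varepsilon(P)=+1}\big(H(y_P)+H(y'_P)\big).$$
The right side is symmetric in $y$ and $y'$. Construct $z'$ with the roles of $x$ and $x'$ exchanged. It satisfies the same distance bound, and $H(z')=H(z)$. Neither construction depends on $h$. ∎

**Proof of part 2.** For the upper bound, apply part 1 to minimizers $x\in X_1$ and $x'\in X_2$ of $\Lambda$. Every local model has $F(z)=F(z')$. If $F(x)\ne F(x')$, then $F(z)\ne F(x)$ or $F(z')\ne F(x')$.

For the lower bound we may assume $\gamma>0$. Write $\lambda_j=\min_{X_j}\Lambda$, and define
$$h(u)=\operatorname{dist}(u,\mathcal C_2)-\operatorname{dist}(u,\mathcal C_1),\qquad g(z)=d^{-\alpha}R^{-1/p}\sum_ih(\bar z_i).$$
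The map $h$ is 2-Lipschitz. It is positively homogeneous because the $\mathcal C_j$ are cones. By (1),
$$|g(z)-g(z')|\le2\Lambda(z-z')\le2\|z-z'\| .$$
The definition of $\gamma$ gives $g\ge\gamma\lambda_1$ on $X_1$ and $g\le-\gamma\lambda_2$ on $X_2$. Thresholding $g$ at $\gamma(\lambda_1-\lambda_2)/2$ therefore gives a local model with radius at least $\gamma\lambda/4$.

To obtain a finite network we use the following theorem (Tang et al., 2020; Bamberger et al., 2023). For every continuous positively homogeneous real function $h$ on a Euclidean space and every $\eta>0$, there is a bias-free ReLU network $\tilde h$ with two hidden layers such that $|\tilde h(u)-h(u)|\le\eta\|u\|_2$ for all $u$.

By equivalence of norms we may use $\|u\|$ in place of $\|u\|_2$. Replacing $h$ by $\tilde h$ then changes $g(z)$ by at most $\eta\Lambda(z)\le\eta\|z\|$. This tends to zero uniformly on bounded sets, so every radius below $\gamma\lambda/4$ is achieved for small $\eta$. Finally, $\tilde h$ is applied to all patches by one convolution of side $r$ followed by convolutions of side 1. ∎

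It remains to prove the identity (4).

**Lemma 1.** *With pieces and signs as above, $H(y)=\sum_P\varepsilon(P)H(y_P)$ for every signal $y$ and every patch map with $h(0)=0$.*

**Proof.** Let $J\subset\mathbb Z_n$ be a circular interval of length $r$, and let $f$ be a function on subsets of $J$ with $f(\emptyset)=0$. We claim that
$$\sum_{\text{factors }I}\varepsilon(I)\,f(J\cap I)=f(J).\tag{8}$$

If $J$ lies in one arc, then it lies in two positive factors and one negative factor, and it misses all the others. This gives (8).

Otherwise $J=J'\cup J''$, where $J'$ and $J''$ lie in two adjacent arcs. The positive factors contribute $f(J')+f(J)+f(J'')$, and the negative factors contribute $-f(J')-f(J'')$. Again (8) holds.

Now fix a window $W_i=J_1\times\dots\times J_k$. For subsets $E_t\subset J_t$, let $f(E_1,\dots,E_k)$ be the value of $h$ on the patch at $i$ of $y_{E_1\times\dots\times E_k}$. This vanishes whenever some $E_t$ is empty. Applying (8) in each coordinate in turn gives
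$$\sum_P\varepsilon(P)\,h\big(\overline{(y_P)}_i\big)=h(\bar y_i).$$
Averaging over $i$ proves the lemma. ∎

## 8 Proof of Theorem 2

**Proof of part 1.** Start from a cube of side $\ell$ containing the support of $x$. Shift it by $0,1,\dots,\lfloor n/(\ell+r-1)\rfloor-1$ times $\ell+r-1$ in each coordinate. This gives $N$ cubes. Any two are separated in some coordinate by circular gaps of at least $r-1$ pixels, so no window meets two of them.

Let $z$ consist of $(1-1/N)x$ in the first cube and a shifted copy of $x'/N$ in each of the others. By (2),
$$H(z)=(1-1/N)\big(H(x)+H(x')\big).$$
The difference $z-x$ has $N$ disjointly supported parts, each of norm at most $\max\{\|x\|,\|x'\|\}/N$. Its norm is therefore at most $N^{-\alpha}\max\{\|x\|,\|x'\|\}$. Define $z'$ symmetrically. ∎

**Proof of part 2.** Part 1 with $\ell=1$ and $N=d/R$ gives the upper bound. For the lower bound let
$$a(u)=\max_j\sigma(u_j),\qquad b(u)=\max_j\sigma(-u_j),\qquad h=\max\big\{-b,\ \min\{a,\ 4(a-b)\}\big\}.$$
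Maxima and minima can be computed by bias-free ReLU layers, so $h$ is a finite bias-free ReLU network. It clips $4(a-b)$ to the interval $[-b,a]$. Negating $u$ exchanges $a$ and $b$, so $h$ is odd. It thus suffices to show that $H(\mathbf e+\delta)>0$ whenever $\|\delta\|<N^{-\alpha}$.

Place the dot at pixel $0$, and note that $|\delta_0|<1$. In a window containing the dot we have $a\ge1-|\delta_0|$. In that window either $b=0$ or $b=|\delta_j|$ for some $j\ne0$. Put $q=1/\alpha\in[1,2]$. Hölder's inequality, the assumption $N\ge3$, and monotonicity of the power means of $(3,4,0)$ give
$$3|\delta_0|+4b\le(3^q+4^q)^{1/q}\|\delta\|<\Big(\frac{3^q+4^q}{3}\Big)^{1/q}\le\frac5{\sqrt3}<3 .$$
Hence $4(a-b)>a$, and $h=a\ge1-|\delta_0|$ in this window. In a window $W$ that misses the dot, $h\ge-b\ge-\max_{j\in W}|\delta_j|$.

Group the windows $W_i$ by the residue of $i$ modulo $r$. Each group tiles the grid with $N$ windows, exactly one of which contains the dot. The sum of $h$ over a group is at least 1 minus the sum of $|\delta_j|$ over $N$ distinct pixels. This is at least $1-N^\alpha\|\delta\|>0$. Summing over the groups completes the proof. ∎

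## 9 Proof of Theorem 3 and Lemma 2

We first define the kernels. The arc-cosine functions of Cho and Saul (2009) are
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\,\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$
Both increase from 0 to 1 on $[-1,1]$. Moreover $\kappa_1'=\kappa_0$, $\kappa_1(0)=1/\pi$, and $\kappa_0-\frac12$ is odd.

For a matrix $E$ indexed by pairs of pixels, let
$$(\mathcal A_lE)_{ij}=\frac1{|Q_l|}\sum_{a\in Q_l}E_{i+a,\,j+a}.$$
Start from $\Gamma^0=\Theta^0=zx^T$. For $l=1,\dots,L$ define the following matrices, which are functions of $(z,x)$. Products, quotients and the addition of constants are entrywise.
$$
\begin{aligned}
\Sigma^l&=\mathcal A_l\Gamma^{l-1}+\beta_l^2, & T^l&=\mathcal A_l\Theta^{l-1}+\beta_l^2,\\
N^l_{ij}&=\sqrt{\Sigma^l_{ii}(z,z)\,\Sigma^l_{jj}(x,x)}, & u^l&=\Sigma^l/N^l,\\
\Gamma^l&=N^l\kappa_1(u^l), & \Theta^l&=\Gamma^l+T^l\kappa_0(u^l).
\end{aligned}
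$$
We set $u^l_{ij}=0$ when $N^l_{ij}=0$. The kernel is
$$K(z,x)=d^{-2}\sum_{i,j}\Theta^L_{ij}+\beta_{L+1}^2,$$
where $\beta_{L+1}^2\ge0$ accounts for an output bias.

This is the standard CNTK recursion with all layers trained (Arora et al., 2019; Yang, 2020). For $L=1$ without biases it is the kernel of Singla et al. divided by $|Q_1|$. Without biases, $\Theta^L_{ij}$ is a positively homogeneous function of the patch of $z$ on $i+Q_1+\dots+Q_L$, and this function does not depend on $i$. This justifies the claim in Section 3 that bias-free CNTK predictors are local models.

The fully connected NTK is given by the same recursion with $1\times1$ matrices, $\Gamma^0=\Theta^0=z^Tx$, and each $\mathcal A_l$ equal to the identity.

For any of these quantities we use subscripts $\pm$ for its values at $(z,\pm x)$, and $\Delta$ for the first value minus the second. Lemma 2 below provides matrices $a^l,b^l,c^l$, depending on $z$ and $x$, such that
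$$\Delta\Gamma^l=a^l\,\mathcal A_l\Delta\Gamma^{l-1},\qquad \Delta\Theta^l=(a^l+c^l)\,\mathcal A_l\Delta\Gamma^{l-1}+b^l\,\mathcal A_l\Delta\Theta^{l-1},\tag{9}$$
with the entrywise bounds
$$\tfrac12\le a^l,\,b^l\le1,\qquad 0\le c^l\le l\,2^{(l-3)/2}\tau .\tag{10}$$

**Proof of Theorem 3.**

*Part 1.* In the fully connected case $\Delta\Gamma^0=\Delta\Theta^0=2z^Tx$. By (9) and (10), $\Delta K(z,x)$ is a positive multiple of $z^Tx$. The function $\Delta K(\cdot,x)/\Delta K(x,x)$ lies in the span of $K(\cdot,\pm x)$. It interpolates the labels because $K(-z,-x)=K(z,x)$. It is therefore the minimum norm interpolant, and it has the stated sign.

*Part 2.* Fix $z$ and $x$, and hence the coefficients in (9). Define linear maps on matrices by $U_0=V_0=\mathrm{id}$ and
$$U_lE=a^l\,\mathcal A_lU_{l-1}E,\qquad V_lE=(a^l+c^l)\,\mathcal A_lU_{l-1}E+b^l\,\mathcal A_lV_{l-1}E .$$
Then $\Delta\Theta^L=V_L(2zx^T)$.

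Let $E$ have a single nonzero entry, equal to 1, at $(i,j)$. Let $\mu_l$ and $\nu_l$ be the sums of the entries of $U_lE$ and $V_lE$. These matrices are nonnegative, and $\mathcal A_l$ preserves the sum of entries. So (10) gives $2^{-l}\le\mu_l\le1$ and
$$2^{-l}+\tfrac12\nu_{l-1}\ \le\ \nu_l\ \le\ 1+l\,2^{(l-3)/2}\tau+\nu_{l-1},\qquad\nu_0=1 .$$
We have $\sum_{l=1}^L2^{(l-3)/2}\le1.21\cdot2^{L/2}$ and $\tau\ge1$. It follows that
$$(L+1)2^{-L}\ \le\ \nu_L\ \le\ (L+1)\,\tau\,(1+1.21\cdot2^{L/2})\ \le\ 2(L+1)\,\tau\,2^{L/2}.$$
Put $w_{ij}=2^L\nu_L/(L+1)$. Then $1\le w_{ij}\le2\tau\,2^{3L/2}\le2\cdot3^L\tau$, and linearity of $V_L$ gives the stated identity.

If $L=1$ and $\beta_1=0$, Lemma 2 gives $a^1=b^1=\frac12$ and $c^1=0$. Then $\nu_1=1$ and $w_{ij}=1$.

*Part 3.* Let $D_t=K(\cdot,x^{(t)})-K(\cdot,-x^{(t)})$. Each $D_t$ is odd, and by part 2 it is positive on nonzero nonnegative signals. A multiple of $D_1$ thus satisfies the margin constraints. So the max-margin predictor exists and is unique. By the KKT conditions it has the form
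$$g=\sum_t\xi_t^+K(\cdot,x^{(t)})-\sum_t\xi_t^-K(\cdot,-x^{(t)}),\qquad\xi_t^\pm\ge0 .$$

Since $K(-z,-x)=K(z,x)$, the function $z\mapsto-g(-z)$ has the same expansion with $\xi^+$ and $\xi^-$ exchanged. It has the same norm and satisfies the constraints, so it equals $g$. Averaging the two expansions gives $g=\sum_t\xi_tD_t$, where the $\xi_t$ are nonnegative and not all zero. In particular $g$ is odd.

By part 2 and the nonnegativity of the $x^{(t)}$, there is a constant $c_0>0$ such that
$$g(v)=c_0\sum_i\bar w_i(v)\,v_i\quad\text{for all }v,\qquad1\le\bar w_i(v)\le\omega .$$
Here $\bar w_i(v)$ is the average of the $w_{ij}(v,x^{(t)})$ over $t$ and $j$, with weights proportional to $\xi_tx^{(t)}_j$.

Let $z\ge0$ be nonzero. For any $\delta$,
$$g(z+\delta)/c_0\ \ge\ \|z\|_1-\omega\|\delta\|_1\ \ge\ \|z\|_1-\omega\,d^{\alpha}\|\delta\| .$$
This proves that $F(z)=1$ and gives the lower bound on the radius. For $\theta=\omega\|z\|_1/d$ we have
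$$g(z-\theta\mathbf 1)/c_0\le\omega\|z\|_1-\theta d=0 .$$
This perturbation has norm $\theta d^{1/p}=\omega d^{-\alpha}\|z\|_1$, which gives the upper bound. ∎

We finish with the lemma used above.

**Lemma 2.** *For every training signal $x$ and every $z$, there are matrices satisfying (9) and (10). If $\beta_1=0$, we may take $a^1=b^1=\frac12$ and $c^1=0$. The same holds for the fully connected recursion, with $s^l_j(x)=\|x\|_2^2$ in the definition of $\tau$.*

**Proof.**

*Variances.* The function $((z,i),(x,j))\mapsto\Sigma^l_{ij}(z,x)$ is the covariance of the preactivations at layer $l$. It is therefore a positive semidefinite kernel, and $|u^l|\le1$. Since $\kappa_1(1)=1$,
$$\Sigma^l_{jj}(x,x)=\Gamma^l_{jj}(x,x)=s_j^l(x)+\beta_1^2+\dots+\beta_l^2 .\tag{11}$$
In particular $N^l_+=N^l_-$, and we write $N^l$ for both.

Put $N^0_{ij}=|z_ix_j|$, or $N^0=\|z\|_2\|x\|_2$ in the fully connected case. The Cauchy–Schwarz inequality gives $\mathcal A_lN^{l-1}+\beta_l^2\le N^l$. By induction,
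$$|T^l|\le l\,N^l,\qquad|\Theta^l|\le(l+1)N^l .\tag{12}$$

*Signs.* We claim that, entrywise,
$$u^l_++u^l_-\ge0,\qquad T^l_++T^l_-\ge0 .\tag{13}$$
For $l=1$ both follow from $T^1=\Sigma^1$ and $\Sigma^1_++\Sigma^1_-=2\beta_1^2$. For $l\ge2$ we have $u^l\ge0$, because $\kappa_1\ge0$. It remains to prove the second inequality for $l\ge2$.

We have $\Theta^1=N^1\big(\kappa_1(u^1)+u^1\kappa_0(u^1)\big)$. The larger of $u^1_\pm$ is at least the absolute value of the smaller, and $\kappa_0$ is nonnegative and increasing. Hence $u^1_+\kappa_0(u^1_+)+u^1_-\kappa_0(u^1_-)\ge0$. This gives $\Theta^1_++\Theta^1_-\ge0$, and so (13) holds for $l=2$.

For $u=-\cos\theta$ with $0\le\theta\le\pi/2$,
$$u\kappa_0(u)=-\frac{\theta\cos\theta}{\pi}\ge-\frac{\sin\theta}{\pi}\ge-\frac1\pi .$$
Thus $\Theta^1\ge-N^1/\pi$, and so $T^2\ge-N^2/\pi$. Since $u^2\ge0$, we have $\Gamma^2\ge N^2/\pi$. Therefore $\Theta^2\ge0$. By induction $T^l\ge0$ and $\Theta^l\ge0$ for all $l\ge3$. This proves (13).

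*Coefficients.* Fix a layer $l$ and an entry $(i,j)$, and omit these indices. Put
$$b=\tfrac12\big(\kappa_0(u_+)+\kappa_0(u_-)\big).$$
If $u_+=u_-$, put $a=\frac12$ and $c=0$. Otherwise $N>0$, and we put
$$a=\frac{\kappa_1(u_+)-\kappa_1(u_-)}{u_+-u_-},\qquad c=\frac{T_++T_-}{2N}\cdot\frac{\kappa_0(u_+)-\kappa_0(u_-)}{u_+-u_-}.$$
In both cases
$$\Delta\Gamma=a\,\Delta\Sigma,\qquad \Delta\big(T\kappa_0(u)\big)=b\,\Delta T+c\,\Delta\Sigma .$$
The biases cancel in $\Delta\Sigma$ and $\Delta T$, so (9) follows.

By (13), the interval between $u_-$ and $u_+$ has a nonnegative midpoint. The number $b$ is the average of $\kappa_0$ at its endpoints. When the interval is nondegenerate, $a$ is the average of $\kappa_0$ over it. Since $\kappa_0-\frac12$ is odd and increasing, both lie in $[\frac12,1]$. Also $c\ge0$ by (13).

If $l=1$ and $\beta_1=0$, then $u_-=-u_+$ and $T_-=-T_+$. This gives $a=b=\frac12$ and $c=0$.

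*The upper bound on $c$.* The derivative of $\kappa_0$ is unbounded near 1, so we must show that $u_+$ and $u_-$ are not both too close to 1. We may assume $u_+\ne u_-$.

The entry $\Sigma^l_{ij}(z,x)$ depends on $x$ only through the pixels in $j+Q_1+\dots+Q_l$. Since $u_+\ne u_-$, the signal $x$ does not vanish on this set, and so $s^l_j(x)>0$.

Apply the first identity in (9) to the pair $(x,x)$. The maps $\mathcal A_l$ compute diagonal entries from diagonal entries, and the coefficients $a$ are at least $\frac12$. Hence
$$\Sigma^l_{jj}(x,x)-\Sigma^l_{jj}(x,-x)\ge2^{1-l}\cdot2s_j^l(x).$$
Let $\psi$ be the angle between $(x,j)$ and $(-x,j)$ in the feature space of $\Sigma^l$. By (11) and the definition of $\tau$,
$$\sin^2\frac\psi2=\frac{1-\cos\psi}{2}\ge2^{1-l}\tau^{-2}.$$

Let $\theta_\pm=\arccos u_\pm$. These are the angles between $(z,i)$ and $(\pm x,j)$ in the same space. The triangle inequality for angles and (13) give
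$$\psi\le\theta_++\theta_-\le\pi .$$
Using $\sin(t/2)\ge t/\pi$ for $t\in[0,\pi]$, we obtain
$$\frac{\kappa_0(u_+)-\kappa_0(u_-)}{u_+-u_-}=\frac{|\theta_+-\theta_-|}{2\pi\,\sin\frac{\theta_++\theta_-}{2}\,\sin\frac{|\theta_+-\theta_-|}{2}}\le\frac1{2\sin(\psi/2)}\le2^{(l-3)/2}\tau .$$
Finally, $(T_++T_-)/(2N)\le l$ by (12). This proves (10). The same argument applies to the fully connected recursion with the pixel indices omitted. ∎
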